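\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{An Elementary Proof of Robustness for\\
Convex Restriction in Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Lee, Turitsyn, and Slotine that their convex restriction keeps an uncertain nonlinear system inside a safe tube. The original proof rests on Brouwer's fixed point theorem. We instead saturate the linearization error at its certified bounds and simulate the resulting system. Its trajectory lies in the tube, where the saturation is inactive, so it is the true trajectory. The simulation is well defined because the saturation preserves the Lipschitz bound of the dynamics. This treats the explicit and implicit Euler schemes together, under the original small-step assumption, and gives a sharp step-size threshold. For larger implicit steps, we show that the existence statement contains Brouwer's theorem, and we prove it with one additional calculus lemma.
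\end{abstract}

\section{Introduction}

Robust Model Predictive Control (MPC) often certifies a control sequence by enclosing the disturbed trajectories in a tube. For nonlinear systems, such certificates appear circular. The tube is computed from a bound on the linearization error, and that bound is known only for states in the tube. A proof of robustness has to break this circle.

Convex restriction breaks it topologically. Lee, Turitsyn, and Slotine \cite{LTS} derive convex constraints under which a Newton-type operator maps the tube into itself, and then apply Brouwer's theorem, as in their earlier work on algebraic equations \cite{SCR}. Their main result states that the tube contains the state trajectory for every disturbance, and hence that the control is robust \cite[Theorems 3 and 4]{LTS}. It covers both the explicit and the implicit Euler scheme, with the step size taken sufficiently small \cite[Lemma 1]{LTS}.

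Other approaches argue forward in time. In reachability analysis, the linearization error is treated as an uncertain input of a linear system \cite{ASB}. For explicit discrete-time dynamics, Leeman \emph{et al.} justify a closely related certificate by induction \cite[Theorem III.1]{Leeman}, and that induction also works for the explicit case of \cite{LTS}. It does not settle the implicit case, where the error at time $t$ depends on the state that is to be bounded. In continuous time, one can compare the state with a nearest point of the tube and use Gronwall's inequality \cite[Lemma 1]{Lai}.

In this paper, we break the circle by saturating the linearization error. Truncating a nonlinearity and then showing that the truncation is inactive is a classical device from the method of lower and upper solutions \cite{DCH}. The compatibility of componentwise nonlinearities with contraction in the maximum norm is also known, and has been used to enclose the states of implicit neural networks \cite{Davydov}. Our observation is that the saturated vector field is the componentwise median of the true field and two translates of its linearization. All three obey the same Lipschitz bound $\Lambda$, so the saturated system can be simulated in the same way as the true one.

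The contributions are the following.
\begin{enumerate}
\item We prove the main result of \cite{LTS} for explicit steps of any size $h$ and for implicit steps with $h\Lambda<1$. The only existence argument is the usual contraction that defines an implicit Euler step.
\item We show that this threshold is sharp. At $h\Lambda=1$, a certified control can admit a colliding trajectory.
\item We prove that a safe trajectory still exists for every step size at which the constraints are defined. This extension implies Brouwer's theorem. We obtain it by adapting the idea of Milnor \cite{Milnor} and Rogers \cite{Rogers}, and we do not claim that it is simpler than their arguments.
\end{enumerate}

Section II recalls the model and the constraints. Section III contains the whole proof of the main result. Section IV treats large implicit steps, and Section V concludes.

\section{Problem Statement and Preliminaries}

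This section restates the setting of \cite{LTS}. Inequalities, minima, and maxima of vectors are componentwise, and $[a,b]=\{z\mid a\le z\le b\}$. For a matrix $M$, we write $M^+=\max\{M,0\}$ and $M^-=\min\{M,0\}$ entrywise. For $z\in[a,b]$, termwise comparison gives
\begin{equation}
M^+a+M^-b\le Mz\le M^+b+M^-a.
\label{eqn:sign}
\end{equation}

\subsection{System Dynamics}

Given a step size $h>0$, a \emph{trajectory} is a solution $\bx=(x_0,\ldots,x_N)$, $x_t\in\R^n$, of
\begin{equation}
x_0=w_{\mathrm{init}},\qquad
x_t=x_{t-1}+hf(x_{\tau(t)},u_t,w_t)
\label{eqn:dyn}
\end{equation}
for $t=1,\ldots,N$. Here $\tau(t)=t-1$ in the explicit scheme and $\tau(t)=t$ in the implicit scheme. The control is $\bu=(u_1,\ldots,u_N)$. The uncertainty $\bw=(w_{\mathrm{init}},w_1,\ldots,w_N)$ ranges over a nonempty compact set $\cW$.

\begin{assumption}
There is a constant $\Lambda$ such that
$\|f(x,u,w)-f(y,u,w)\|_\infty\le\Lambda\|x-y\|_\infty$
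for all $x,y\in\R^n$ and all $u,w$.
\label{assump:Lip}
\end{assumption}

Since all norms on $\R^n$ are equivalent, this is the Lipschitz hypothesis of \cite{LTS}.

\subsection{Linearization and Step Size}

Let $A_t$ and $B_t$ be the Jacobians of $f$ in $x$ and $w$ at a nominal point $(x^{(0)}_{\tau(t)},u^{(0)}_t,w^{(0)}_t)$. Taking difference quotients in Assumption \ref{assump:Lip} gives $\|A_t\|_\infty\le\Lambda$. The \emph{residual} $\bg(\bx,\bu,\bw)$ has blocks $g_0=0$ and
\begin{equation}
g_t=hf(x_{\tau(t)},u_t,w_t)-h(A_tx_{\tau(t)}+B_tw_t).
\label{eqn:residual}
\end{equation}
Thus \eqref{eqn:dyn} is the linear system
\begin{equation}
\begin{aligned}
x_0&=w_{\mathrm{init}}+v_0,\\
x_t&=x_{t-1}+h(A_tx_{\tau(t)}+B_tw_t)+v_t
\end{aligned}
\label{eqn:linear}
\end{equation}
under the feedback $\bv=\bg(\bx,\bu,\bw)$. Until Section IV, we make the small-step assumption in the following form.

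\begin{assumption}
The scheme is explicit, or it is implicit and $h\Lambda<1$.
\label{assump:step}
\end{assumption}

In the implicit case, this makes every $I-hA_t$ invertible. No larger threshold does so in general, as $f=\Lambda x$ shows. In both cases, \eqref{eqn:linear} therefore has a unique solution, which we write as
\begin{equation}
\bx=K\bv+R\bw.
\label{eqn:KR}
\end{equation}
These are the matrices $K$ and $R$ of \cite{LTS}; see Appendix \ref{apdx:KR}.

\subsection{Tube Constraints}

The \emph{tube} is a nonempty box $\cP=[\bx^\ell,\bx^u]$. Let $\widehat{\cW}$ be the smallest box containing $\cW$. For the control $\bu$, we are given a componentwise convex envelope $\bg^u$ and a componentwise concave envelope $\bg^\ell$ on $\cP\times\widehat{\cW}$, with $\bg^\ell\le\bg\le\bg^u$ on $\cP\times\cW$.

The convex restriction asks for vectors $\bg^\ell_\cP$ and $\bg^u_\cP$ such that, at every vertex $(\bx,\bw)$ of $\cP\times\widehat{\cW}$,
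\begin{equation}
\bg^\ell_\cP\le\bg^\ell(\bx,\bu,\bw),\qquad
\bg^u(\bx,\bu,\bw)\le\bg^u_\cP,
\label{eqn:vertex}
\end{equation}
and such that
\begin{equation}
\begin{aligned}
K^+\bg^u_\cP+K^-\bg^\ell_\cP+\xi^u&\le\bx^u,\\
K^+\bg^\ell_\cP+K^-\bg^u_\cP+\xi^\ell&\ge\bx^\ell.
\end{aligned}
\label{eqn:tube}
\end{equation}
Here $\xi^u$ and $\xi^\ell$ are the componentwise maximum and minimum of $R\bw$ over $\cW$.

\subsection{Safety Constraints}

A trajectory is \emph{safe} if $x_t$ avoids the convex obstacles $\cB_{t,1},\ldots,\cB_{t,s}$ for $t=1,\ldots,N$. Let $p_{t,i}$ be the Euclidean projection of $x^{(0)}_t$ onto $\cB_{t,i}$, and define $L_t$ and $d_t$ by
\begin{displaymath}
(L_tx+d_t)_i=(p_{t,i}-x^{(0)}_t)^T(x-p_{t,i}).
\end{displaymath}
The last constraint of the convex restriction is
\begin{equation}
L_t^+x_t^u+L_t^-x_t^\ell+d_t<0,\qquad t=1,\ldots,N.
\label{eqn:safety}
\end{equation}

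\begin{definition}
The control $\bu$ is \emph{robust} if, for each $\bw\in\cW$, a trajectory exists and every trajectory is safe.
\end{definition}

\section{Robustness of Control Actions by Saturation}

We first read the constraints as two inclusions. We then simulate the saturated system and use the inclusions to remove the saturation. Fix $\bu$ and $\bw\in\cW$, abbreviate $\bg(\bx)=\bg(\bx,\bu,\bw)$, and set $\cG=[\bg^\ell_\cP,\bg^u_\cP]$.

\subsection{Constraints as Inclusions}

The following routine step is the same as in \cite{LTS}.

\begin{lemma}
If \eqref{eqn:vertex} and \eqref{eqn:tube} hold, then
\begin{equation}
\bg(\cP)\subseteq\cG,\qquad K\cG+R\bw\subseteq\cP.
\label{eqn:inclusions}
\end{equation}
In particular, $\cG$ is nonempty.
\label{lemma:inclusions}
\end{lemma}

\begin{proof}
Every point of a box is a convex combination of its vertices. Hence \eqref{eqn:vertex} holds on all of $\cP\times\widehat{\cW}$, which gives the first inclusion. The second follows from \eqref{eqn:sign} with $M=K$, the bounds $\xi^\ell\le R\bw\le\xi^u$, and \eqref{eqn:tube}.
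\end{proof}

\subsection{Saturated System}

The map $\sat(\bv)=\min\{\max\{\bv,\bg^\ell_\cP\},\bg^u_\cP\}$ takes its values in $\cG$ and is the identity on $\cG$. The \emph{saturated system} is \eqref{eqn:linear} under the feedback $\bv=\sat(\bg(\bx))$.

\begin{lemma}
Under Assumptions \ref{assump:Lip} and \ref{assump:step}, the saturated system has a solution.
\label{lemma:simulate}
\end{lemma}

\begin{proof}
Since $g_0=0$, the state $x_0$ is prescribed. For $t\ge1$, let $[a_t,b_t]$ be the block of $\cG$ at time $t$, and put $k_t(z)=hf(z,u_t,w_t)$ and $m_t(z)=h(A_tz+B_tw_t)$. The $t$-th equation is $x_t=x_{t-1}+\phi_t(x_{\tau(t)})$, where
\begin{equation}
\begin{aligned}
\phi_t&=m_t+\min\{\max\{k_t-m_t,\,a_t\},\,b_t\}\\
&=\min\{\max\{k_t,\,m_t+a_t\},\,m_t+b_t\}.
\end{aligned}
\label{eqn:median}
\end{equation}
In the explicit scheme, this defines $x_t$ from $x_{t-1}$. For the implicit scheme, note that all components of $k_t$ and $m_t$ are $h\Lambda$-Lipschitz in $\|\cdot\|_\infty$. Minima and maxima preserve this property, so $z\mapsto x_{t-1}+\phi_t(z)$ is a contraction of $(\R^n,\|\cdot\|_\infty)$. Its iterates converge, since their increments decay geometrically, and we take $x_t$ to be the limit.
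\end{proof}

\subsection{Containment in the Tube}

The following is \cite[Theorem 3]{LTS}, with uniqueness added.

\begin{theorem}
Let Assumptions \ref{assump:Lip} and \ref{assump:step} hold, and suppose that \eqref{eqn:vertex} and \eqref{eqn:tube} are satisfied. For each $\bw\in\cW$, the system \eqref{eqn:dyn} has exactly one trajectory, and it lies in $\cP$.
\label{thm:tube}
\end{theorem}

\begin{proof}
Let $\bx$ solve the saturated system. Its input $\bv=\sat(\bg(\bx))$ lies in $\cG$, so $\bx=K\bv+R\bw\in\cP$ by \eqref{eqn:inclusions}. Then $\bg(\bx)\in\cG$, again by \eqref{eqn:inclusions}. Hence $\bv=\bg(\bx)$, and $\bx$ is a trajectory.

An explicit step clearly determines $x_t$ from $x_{t-1}$. So does an implicit step, since two solutions $z,z'$ satisfy $\|z-z'\|_\infty\le h\Lambda\|z-z'\|_\infty$.
\end{proof}

\begin{remark}
The operator $\bx\mapsto K\bg(\bx)+R\bw$ used in \cite{LTS} need not be a contraction under Assumption \ref{assump:step}. Take a scalar $f$ with slope $\Lambda$ at the nominal point and slope $-\Lambda$ at another point. For one implicit step, the derivative of the operator at the second point has the eigenvalue $-2h\Lambda/(1-h\Lambda)$, whose modulus exceeds one when $h\Lambda>1/3$. Identity \eqref{eqn:median} avoids this loss by recombining the linear part with the residual before estimating.
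\end{remark}

\subsection{Robust Feasibility}

The following is \cite[Theorem 4]{LTS}. As there, it follows from containment by a supporting hyperplane argument.

\begin{theorem}
Let Assumptions \ref{assump:Lip} and \ref{assump:step} hold. If \eqref{eqn:vertex}, \eqref{eqn:tube}, and \eqref{eqn:safety} are satisfied, then $\bu$ is robust.
\label{thm:robust}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:tube}, it suffices to show that every $\bx\in\cP$ avoids the obstacles. By \eqref{eqn:sign} and \eqref{eqn:safety}, we have $L_tx_t+d_t<0$. On the other hand, for $y\in\cB_{t,i}$, the function
$\theta\mapsto\frac12\|p_{t,i}+\theta(y-p_{t,i})-x^{(0)}_t\|_2^2$
on $[0,1]$ is smallest at $\theta=0$. Its derivative there, $(L_ty+d_t)_i$, is therefore nonnegative. Hence $x_t\notin\cB_{t,i}$.
\end{proof}

\section{Implicit Steps of Arbitrary Size}

The proof of the main result is now complete. However, the constraints can also be written down for an implicit step with $h\Lambda\ge1$, provided that every $I-hA_t$ is invertible, and the argument of \cite{LTS} then still gives existence. In this section, we recover that conclusion and explain why it is of a different nature.

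\subsection{Existence of a Safe Trajectory}

Only Lemma \ref{lemma:simulate} needs a replacement. Saturation produces a bounded map on the whole space, so the following classical fact suffices.

\begin{lemma}
Every bounded Lipschitz map $\psi:\R^q\to\R^q$ has a fixed point.
\label{lemma:bounded}
\end{lemma}

Appendix \ref{apdx:bounded} derives this from a Gaussian integral.

\begin{theorem}
Consider the implicit scheme under Assumption \ref{assump:Lip}, with every $I-hA_t$ invertible. If \eqref{eqn:vertex} and \eqref{eqn:tube} hold, then $\cP$ contains a trajectory for each $\bw\in\cW$. If \eqref{eqn:safety} also holds, then this trajectory is safe, and $\bu$ is robust whenever trajectories are unique.
\label{thm:large}
\end{theorem}

\begin{proof}
The map $\psi(\bx)=K\sat(\bg(\bx))+R\bw$ is bounded and Lipschitz, so it has a fixed point. By \eqref{eqn:KR}, this point solves the saturated system. The first paragraph of the proof of Theorem \ref{thm:tube} shows that it is a trajectory in $\cP$. The proof of Theorem \ref{thm:robust} shows that it is safe under \eqref{eqn:safety}.
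\end{proof}

\subsection{Role of the Step Size}

The definition of robustness in \cite{LTS} refers to a single trajectory for each disturbance. The next example shows that, as soon as $h\Lambda=1$, there may be further trajectories that are unsafe. Thus the threshold in Theorem \ref{thm:robust} is sharp.

\begin{example}
Consider the implicit scheme with $n=N=h=1$ and $f(x)=\max\{x-1,0\}$, so that $\Lambda=1$. Let the only uncertainty be $w_{\mathrm{init}}\in[-1,1]$, the nominal trajectory be zero, and the obstacle be $[2,3]$. Then $A_1=0$, $R\bw=(w_{\mathrm{init}},w_{\mathrm{init}})$, and $\bg=(0,f(x_1))$ has the envelopes $\bg^\ell=0$ and $\bg^u=\bg$. The choices $\cP=[-1,1]^2$ and $\cG=\{0\}$ satisfy \eqref{eqn:vertex} and \eqref{eqn:tube}, and \eqref{eqn:safety} reads $2-4<0$. Yet for $w_{\mathrm{init}}=1$, both $(1,1)$ and $(1,2)$ are trajectories, and the second hits the obstacle.
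\end{example}

The second example shows that any proof of Theorem \ref{thm:large} also proves Brouwer's theorem.

\begin{example}
Let $Q=[-1,1]^n$, let $\varphi:Q\to Q$ be Lipschitz, and let $\Pi$ be the projection onto $Q$. Take $f(x,u)=u\,\varphi(\Pi(x))$ for $u\in[0,1]$, with $N=h=1$ and $\cW=\{0\}$. Linearizing at zero state and zero control gives $A_1=0$. For $u_1=1$, the boxes $\cP=\cG=\{0\}\times Q$ satisfy \eqref{eqn:vertex} and \eqref{eqn:tube} with constant envelopes. A trajectory in $\cP$ satisfies $x_1=\varphi(x_1)$. Uniform approximation and compactness then give a fixed point of every continuous map $Q\to Q$.
\end{example}

\section{Conclusion}

We proved the robustness guarantee of convex restriction by simulating a system whose linearization error is saturated. The constraints force the saturation to be inactive, and the median identity \eqref{eqn:median} makes the simulation well defined. No topological theorem is needed for explicit steps or for implicit steps with $h\Lambda<1$. For larger implicit steps, a safe trajectory still exists, but the constraints alone do not exclude unsafe ones.

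\appendix

\subsection{The Matrices $K$ and $R$}
\label{apdx:KR}

In \cite{LTS}, the dynamics are written as $F=0$, where $F$ has the blocks $w_{\mathrm{init}}-x_0$ and $x_{t-1}+hf(x_{\tau(t)},u_t,w_t)-x_t$. If $J_x$ and $J_w$ denote the nominal Jacobians of $F$, the definitions there are
\begin{displaymath}
\bg=F-J_x\bx-J_w\bw,\quad K=-J_x^{-1},\quad R=KJ_w.
\end{displaymath}
The first is \eqref{eqn:residual}. Moreover, \eqref{eqn:linear} reads $J_x\bx+J_w\bw+\bv=0$, whose solution is \eqref{eqn:KR}. The matrix $J_x$ is block lower triangular. Its diagonal blocks are all $-I$ in the explicit scheme, and are $-I$ and $-(I-hA_t)$ in the implicit scheme. Hence Theorems \ref{thm:tube}--\ref{thm:large} together cover every case in which $K$ is defined.

\subsection{Proof of Lemma \ref{lemma:bounded}}
\label{apdx:bounded}

Following \cite{Milnor,Rogers}, we evaluate a Jacobian integral for a small perturbation of the identity and continue it in the parameter. The integral is a Gaussian version of the one used by Heinz to define the mapping degree \cite{Heinz}. No result from these papers is assumed.

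\begin{proof}
Suppose that $\psi$ has no fixed point. Then $\|z-\psi(z)\|_2$ has a positive minimum, because it is continuous and tends to infinity with $\|z\|_2$. Convolution with a narrow smooth bump changes a Lipschitz map by a uniformly small amount. We may therefore assume that $\psi$ is smooth, that $\psi$ and $D\psi$ are bounded, and that $\|z-\psi(z)\|_2^2\ge\delta>0$ for all $z$.

For $\lambda\ge1$ and $\zeta\in\mathbb{C}$, define
\begin{displaymath}
H(\zeta)=\int_{\R^q}e^{-\lambda\sum_i(z_i-\zeta\psi_i(z))^2}
\det\bigl(I-\zeta D\psi(z)\bigr)\,dz.
\end{displaymath}
The integrand is entire in $\zeta$. For fixed $\lambda$ and bounded $\zeta$, its modulus is at most $Ce^{-\lambda\|z\|_2^2+C\|z\|_2}$ for some $C$. Hence $H$ is entire.

For small real $\zeta$, the map $\zeta\psi$ is a contraction. Then $z\mapsto z-\zeta\psi(z)$ is a smooth bijection of $\R^q$ with positive Jacobian determinant, and a change of variables gives $H(\zeta)=(\pi/\lambda)^{q/2}$. By the identity theorem, this also holds at $\zeta=1$. Therefore
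\begin{displaymath}
(\pi/\lambda)^{q/2}=H(1)\le C_0\,e^{-(\lambda-1)\delta},
\end{displaymath}
where
\begin{displaymath}
C_0=\int_{\R^q}e^{-\|z-\psi(z)\|_2^2}\,
\bigl|\det\bigl(I-D\psi(z)\bigr)\bigr|\,dz
\end{displaymath}
is finite and independent of $\lambda$. This is impossible for large $\lambda$.
\end{proof}

\end{document}
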